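# The Optimal Speedup Function for Dual-Criticality Jobs with Degraded Quality Guarantees on One Processor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an imprecise mixed-criticality system, low-criticality jobs keep a fraction of their budgets after an overrun. For implicit-deadline tasks, Liu et al. derived a speedup function $f(\alpha,\lambda)\le 4/3$ of two budget ratios. We determine how far such a function can be improved and extended on one preemptive processor, relative to workloads whose two modes are each feasible at unit speed. First, no non-clairvoyant algorithm improves on $f$. Second, for jobs with arbitrary release times and deadlines, we find the optimal speedup factor in closed form for all ranges of the two ratios. A four-job lower bound is matched by an online algorithm that mixes two EDF schedules. The formula is also exact for constrained-deadline sporadic tasks in a region that contains the worst high-criticality ratio, where it equals $(1+\sqrt{5-4\lambda})/2$ for a retained fraction $\lambda$. Finally, with constrained deadlines and unrestricted high-criticality ratios, the elastic model needs strictly more speedup than the imprecise model for $0<\lambda\le 0.569$.

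## I. Introduction

A mixed-criticality (MC) system is analyzed under two sets of execution-time estimates. All jobs must be served under the optimistic estimates, and the critical jobs must also be served under the pessimistic ones. The classical model discards low-criticality work when an optimistic estimate is exceeded. The *imprecise* (IMC) model [2] reduces its budgets instead, and the *elastic* (EMC) model [3] stretches its periods and deadlines.

Liu et al. [1] describe the cost of such guarantees by a function rather than a single number. Let $\alpha$ be the ratio of optimistic to pessimistic utilization of the high-criticality tasks. Let $\lambda$ be the fraction of utilization that the low-criticality tasks retain. For their EDF-VD test on implicit-deadline tasks, they obtain a speedup function that simplifies (Appendix I) to

$$f(\alpha,\lambda)=1+\frac{(1-\lambda)\left(\sqrt{4\alpha-3\alpha^2}-\alpha\right)}{2(1-\alpha\lambda)}.\tag{1}$$

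They observe that it is at most $4/3$ and decreases with $\lambda$, and they apply it to both models.

This paper asks what the best function is over all algorithms, and whether these three properties survive when deadlines differ from periods. None of them does. The contributions are as follows.

- We determine the optimal speedup factor for IMC job sets and for constrained-deadline periodic tasks with offsets, for all ranges of the per-job ratios (Theorem 2). For constrained-deadline sporadic tasks the formula is an upper bound. It is exact if the range of $\alpha$ reaches an explicit threshold $\alpha_0<1/2$, or if some tasks may be dropped entirely.
- We show that $f$ cannot be lowered for implicit deadlines, and that it is too small for constrained-deadline sporadic tasks at every $\alpha\in(0,1)$ and $\lambda\in[0,1)$ (Theorem 3). For these tasks, $4/3$ holds for all $\alpha$ exactly when $\lambda\ge5/9$. Raising $\lambda$ can also raise the optimal factor.
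- For constrained-deadline elastic tasks with stretch at most $1/\lambda$ and unrestricted $\alpha$, we place the optimal factor between $\min\{\phi,\lambda^{-1/2}\}$ and $\phi=(1+\sqrt5)/2$. The lower bound is exact for job sets in which only deadlines are stretched (Theorem 4).

Section II reviews earlier work and Section III fixes the model. Section IV analyzes the algorithm, and Section V proves the matching lower bounds. Section VI treats elastic tasks, Section VII compares the functions, and Section VIII concludes.

## II. Related Work

Baruah et al. [4] established the optimal factor $4/3$ for classical implicit-deadline tasks. Baruah, Burns and Guo [5] obtained the same constant for reduced budgets by fluid scheduling. The journal version [6] of [1] adds demand-based analysis.

For classical job sets the optimal factor is $\phi$. It is attained by OCBP [7], [8], which Li and Baruah extended to sporadic tasks [9]. This bound also covers IMC jobs, since a low-criticality job splits into a mandatory part and a droppable part. However, it does not depend on the budget ratios. When overruns are announced at release, Agrawal, Baruah and Burns [10] proved the optimal factor $3/2$. That semi-clairvoyant model has since been studied with graceful degradation [11] and with more criticality levels [12]. We know of no earlier tight bound in terms of both ratios beyond implicit deadlines.

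Our main construction combines two known devices: an urgent job that delays the discovery of an overrun [8], and a critical job that arrives late [10]. Keeping one schedule per mode comes from time-triggered scheduling [13], and changing rates at the mode switch comes from fluid scheduling [14]. The new part is the choice of instances and rates that match for all ratios. No proof below uses the EDF-VD analysis of [1].

## III. Preliminaries

### A. Imprecise Mixed-Criticality Model

A job $J_j$ has a release time $r_j$, a deadline $d_j$, a criticality LO or HI, and budgets $C_j^{LO}>0$ and $C_j^{HI}$. Its *ratio* is

$$\alpha_j=C_j^{LO}/C_j^{HI}\in[\alpha_1,\alpha_2]\quad\text{(HI job)},\qquad \lambda_j=C_j^{HI}/C_j^{LO}\in[\lambda,\mu]\quad\text{(LO job)}.$$

Here $0<\alpha_1\le\alpha_2\le1$ and $0\le\lambda\le\mu\le1$. We assume $\alpha_1<1$ and $\lambda<1$, since otherwise one mode dominates the other and EDF is optimal. The ratios are *uniform* if $\alpha_1=\alpha_2=\alpha$ and $\mu=\lambda$. They then coincide with the parameters of [1].

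A task with period $T_i$ and relative deadline $D_i$ generates jobs with common budgets. Its deadline is implicit if $D_i=T_i$ and constrained if $D_i\le T_i$. A periodic task releases jobs exactly $T_i$ apart from a given offset, and a sporadic task releases them at least $T_i$ apart. There is one preemptive processor, whose speed may be shared among jobs.

### B. Execution Semantics

A HI job needs at most $C_j^{HI}$ units of work. The *mode switch* is the first instant $t^*$ at which a HI job has received $C_j^{LO}$ without completing. If there is no such instant, $t^*=\infty$.

A schedule is *correct* if every job, by its deadline, either completes or receives its entitlement. The entitlement is $C_j^{LO}$ for a LO job with $d_j\le t^*$, and $C_j^{HI}$ for every other job.

Algorithms are deterministic and *non-clairvoyant*: they learn execution times only by executing jobs. Our algorithms learn of each job at its release. Our lower bounds allow all releases to be known in advance.

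### C. Speedup Factor

**Definition 1.** A job set is *mode-feasible* if it is feasible at unit speed with all execution times $C_j^{LO}$, and also with all execution times $C_j^{HI}$. A task set is mode-feasible if every job set it generates is. The *optimal speedup factor* of a class of workloads is the infimum of the speeds at which each mode-feasible member has a correct non-clairvoyant algorithm.

This is the usual clairvoyant benchmark, in which the scheduler knows the mode from the start. For implicit deadlines it reads $\max\{U^{LO},U^{HI}\}\le1$, as in [1].

EDF meets all deadlines at speed $s$ if and only if, for every interval of length $\ell$, the jobs whose windows lie in that interval need at most $s\ell$ work [15], [16]. We use the following consequence.

**Proposition 1.** Consider constrained-deadline sporadic tasks with a common period $T$. If one job of each task, all released together, forms a feasible set at unit speed, then the task set is feasible at unit speed.

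*Proof.* For an integer $n\ge0$ and $0\le t<T$, the demand in an interval of length $nT+t$ is at most $n\sum_iC_i+\sum_{D_i\le t}C_i\le nT+t$. ∎

### D. An Illustrative Example

The following sporadic tasks have uniform ratios $\alpha=0.01$ and $\lambda=0.5$.

| Task | Criticality | $C^{LO}$ | $C^{HI}$ | $D$ | $T$ |
|---|---|---|---|---|---|
| $\tau_1$ | LO | 2 | 1 | 2 | 6 |
| $\tau_2$ | HI | 0.03 | 3 | 4 | 6 |
| $\tau_3$ | LO | 3.97 | 1.985 | 6 | 6 |

They are mode-feasible by Proposition 1. Release $\tau_1$ and $\tau_3$ at time 0, release $\tau_2$ at time 2, and let $\tau_2$ overrun. Task $\tau_1$ must receive its full budget, so $2+3+1.985$ units of work are needed by time 6. Every algorithm therefore needs speed above $1.164$, whereas $f(0.01,0.5)<1.048$.

## IV. Schedulability Analysis

Algorithm MIX has parameters $w$ and $v$ that satisfy

$$0<w<1,\qquad u:=1-\lambda w,\qquad \mu(1-w)\le v\le u.\tag{2}$$

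It simulates two unit-speed EDF schedules. In $E^{LO}$ each job executes for exactly $C_j^{LO}$, and in $E^{HI}$ for exactly $C_j^{HI}$. Both simulations ignore actual completions and the mode switch. At each instant, MIX offers the following rates.

| | Job running in $E^{LO}$ | Job running in $E^{HI}$ |
|---|---|---|
| Before $t^*$ | $u$ | $w$ |
| From $t^*$ on | $v$ | $w+u-v$ |

The rates add if the two jobs coincide. Service offered to a job that has completed or exhausted its budget is left unused. MIX thus needs two EDF queues and speed

$$u+w=1+(1-\lambda)w.$$

Assume that the workload is mode-feasible, so both simulations meet all deadlines. Let $p_j$ and $q_j$ be the fractions of $J_j$ that $E^{LO}$ and $E^{HI}$ execute before $t^*$, with $q_j=0$ if $C_j^{HI}=0$. The service offered to $J_j$ within its window is

$$S_j=\big(v+(u-v)p_j\big)C_j^{LO}+\big(w+(u-v)(1-q_j)\big)C_j^{HI}.\tag{3}$$

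### A. Low-Criticality Jobs

**Lemma 1.** MIX offers every LO job its entitlement.

*Proof.* If $d_j\le t^*$, then $p_j=1$ and $S_j\ge(u+\lambda_jw)C_j^{LO}\ge C_j^{LO}$. In all cases $v\ge\lambda_j(1-w)$, so $S_j\ge(v+\lambda_jw)C_j^{LO}\ge\lambda_jC_j^{LO}=C_j^{HI}$. ∎

### B. High-Criticality Jobs

Following $E^{HI}$ at rate $w$ exposes an overrun by the time $E^{HI}$ has executed a fraction $\alpha_j/w$ of the job. The rest is served at the higher rate. Accordingly, define

$$G(\alpha)=\alpha v+w+(u-v)\max\{0,\,1-\alpha/w\}.$$

**Lemma 2.** A HI job with $G(\alpha_j)\ge1$ completes by its deadline.

*Proof.* Suppose it does not. Then it uses all the service offered to it. Before $t^*$ it receives at least $wq_jC_j^{HI}$ and, by the definition of $t^*$, at most $\alpha_jC_j^{HI}$. Hence $q_j\le\min\{1,\alpha_j/w\}$. Now (3) gives $S_j\ge G(\alpha_j)C_j^{HI}\ge C_j^{HI}$, a contradiction. ∎

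The two lemmas give a sufficient condition.

**Theorem 1.** If (2) holds and $G(\alpha)\ge1$ on $[\alpha_1,\alpha_2]$, then MIX schedules every mode-feasible workload correctly at speed $1+(1-\lambda)w$.

Processor sharing can be avoided when releases and deadlines are integers. In each unit slot, first execute the allocations of $E^{LO}$ and $E^{HI}$ for that slot, scaled by $v$ and $w$. Then execute one more allocation, scaled by $u-v$: that of $E^{LO}$ if the switch has not occurred, and that of $E^{HI}$ otherwise. Both proofs remain valid with $p_j$ and $q_j$ counted over the slots in which $E^{LO}$ was chosen.

## V. Speedup Factor

We now show that no algorithm beats the best choice of parameters in Theorem 1. For $\alpha\in(0,1]$, put

$$b(\alpha)=\frac{1-\alpha}{1-\alpha\lambda},$$

$$\begin{aligned}Q_\alpha(w)&=(1-\lambda)w^2-\alpha(1-\lambda w)+\mu(1-w)\big(\alpha-(1-\alpha)w\big)\\&=\big(1-\lambda+(1-\alpha)\mu\big)w^2-(\mu-\alpha\lambda)w-\alpha(1-\mu).\end{aligned}\tag{4}$$

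Also put

$$\rho=\frac{1+\sqrt{5-4\lambda}}2,\qquad w_0=\frac1\rho,\qquad\alpha_0=\frac1{1+\rho}.$$

Since $\rho^2=\rho+1-\lambda$, we have

$$(1-\lambda)w_0^2=1-w_0,\qquad 1+(1-\lambda)w_0=\rho.\tag{5}$$

**Lemma 3.** The polynomial $Q_\alpha$ has a unique positive root $\omega(\alpha)$. It is negative on $(0,\omega(\alpha))$ and positive beyond $\omega(\alpha)$. The function $\omega$ is nondecreasing, $b$ is decreasing, and $\omega(\alpha_0)=b(\alpha_0)=w_0$.

The proof is in Appendix I. The next lemma is the main construction.

**Lemma 4.** Let $0<\alpha<1$ and $0<w\le b(\alpha)$. Suppose that at least one of the following holds:

$$\text{(A)}\ \ (1-\lambda)w^2\le\alpha(1-\lambda w),\qquad\qquad\text{(B)}\ \ Q_\alpha(w)\le0.$$

Then there is a mode-feasible set of at most four jobs in $[0,1]$, with HI ratio $\alpha$ and LO ratios in $\{\lambda,\mu\}$, that has no correct algorithm at any speed below $1+(1-\lambda)w$. If (A) holds or $\lambda=0$, this set is generated by mode-feasible constrained-deadline sporadic tasks.

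*Proof.* We use the following jobs and omit those of size zero. The numbers $r\in[0,w)$ and $m\ge0$ will be chosen so that $\mu m=(1-\lambda)r$, and

$$h=1-\lambda w-(1-\lambda)r>1-w>0.$$

| Job | Criticality | Window | $C^{LO}$ | $C^{HI}$ |
|---|---|---|---|---|
| $J_1$ | LO | $[0,w]$ | $r$ | $\lambda r$ |
| $J_2$ | LO | $[r,w]$ | $w-r$ | $\lambda(w-r)$ |
| $J_3$ | LO | $[0,1]$ | $m$ | $\mu m$ |
| $J_4$ | HI | $[r,1]$ | $\alpha h$ | $h$ |

**Choice of parameters.** We arrange that

$$\alpha h\ge(1-\lambda)w(w-r),\tag{6}$$

$$w+m+\alpha h\le1.\tag{7}$$

*Case 1: (A) holds.* Take $r=m=0$. Then (6) is (A), and (7) is equivalent to $w\le b(\alpha)$.

*Case 2: (A) fails.* Then (B) holds, and the first form of (4) forces $\mu>0$. Viewed as a condition on $r$, (6) fails at $r=0$ and holds strictly at $r=w$. Choose $r\in(0,w)$ that gives equality, and set $m=(1-\lambda)r/\mu$.

Since $(1-\lambda)(w-r)=h-(1-w)$, equality in (6) reads $(w-\alpha)h=w(1-w)$. In particular $w>\alpha$. Using $\mu m=1-\lambda w-h$, we obtain

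$$\mu(w+m+\alpha h-1)=1-\mu+(\mu-\lambda)w-(1-\alpha\mu)\frac{w(1-w)}{w-\alpha}=\frac{Q_\alpha(w)}{w-\alpha}\le0.$$

This proves (7).

**Mode-feasibility.** With LO budgets, run $J_1$ in $[0,r]$, then $J_2$ in $[r,w]$, and then $J_3$ and $J_4$. The last two finish by time 1, by (7). With HI budgets, $J_1$ and $J_3$ exactly fill $[0,r]$, while $J_2$ followed by $J_4$ exactly fills $[r,1]$.

**Lower bound.** Suppose an algorithm is correct at speed $s<1+(1-\lambda)w$. Consider the run in which every job needs exactly its LO budget. Both $J_1$ and $J_2$ complete by time $w$. Job $J_2$ takes $w-r$ units of work within $[r,w]$, so by (6) the work done on $J_4$ by time $w$ is at most

$$(s-1)(w-r)<\alpha h.$$

The algorithm therefore behaves identically on $[0,w]$ in the run where $J_4$ needs $h$. In that run it spends $w$ on $J_1$ and $J_2$. It also owes $\mu m+h=1-\lambda w$ to $J_3$ and $J_4$. The total work by time 1 is at least $1+(1-\lambda)w>s$, a contradiction.

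**Sporadic tasks.** Turn each job into a task of period 1. By Proposition 1, it suffices to check both modes with all jobs released at time 0. In Case 1 they already are.

In Case 2 with $\lambda=0$, we have $h=1-r$ and $m=r/\mu\ge r$. Use the order $J_2,J_1,J_4,J_3$, whose relative deadlines are $w-r,\ w,\ 1-r,\ 1$. With LO budgets the completion times are $w-r$, $w$, $w+\alpha h\le1-m\le1-r$, and at most 1. With HI budgets only $J_4$ and $J_3$ remain, and they complete at $1-r$ and 1. ∎

Theorem 1 and Lemma 4 now meet.

**Theorem 2.** Let the HI ratios lie in $[\alpha_1,\alpha_2]$ and the LO ratios in $[\lambda,\mu]$. Define

$$F=\begin{cases}1+(1-\lambda)\,\omega(\alpha_2),&\alpha_2\le\alpha_0,\\[4pt]\dfrac{1+\sqrt{5-4\lambda}}2,&\alpha_1\le\alpha_0\le\alpha_2,\\[8pt]\dfrac{2-\alpha_1-\lambda}{1-\alpha_1\lambda},&\alpha_0\le\alpha_1.\end{cases}$$

(a) The optimal speedup factor is $F$ for job sets and for constrained-deadline periodic tasks with offsets. MIX attains it.

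(b) For constrained-deadline sporadic tasks it is at most $F$, with equality if $\alpha_2\ge\alpha_0$ or $\lambda=0$.

*Proof.* Let $\alpha^*$ be the point of $[\alpha_1,\alpha_2]$ nearest to $\alpha_0$, and put $w=\min\{\omega(\alpha^*),b(\alpha^*)\}$. Then $\alpha^*<1$. By Lemma 3 and (5), $0<w\le w_0<1$ and $F=1+(1-\lambda)w$.

For the upper bounds we choose $v$ and apply Theorem 1. In each case below, (2) follows from $\mu(1-w)\le1-w\le u$ and the stated value of $v$.

*Case 1: $\alpha_2\le\alpha_0$.* Here $w=\omega(\alpha_2)$. Take $v=\mu(1-w)$. For $\alpha\le\alpha_2$ we have $w\ge\omega(\alpha)$, so the first form of (4) gives

$$G(\alpha)\ge\alpha v+w+(u-v)\Big(1-\frac\alpha w\Big)=1+\frac{Q_\alpha(w)}w\ge1.$$

*Case 2: $\alpha_1\le\alpha_0\le\alpha_2$.* Here $w=w_0$, and (5) gives $u=(1-w^2)/w$. Take $v=(1-w)/w$, so that $u-v=1-w$. For every $\alpha\in(0,1]$,

$$G(\alpha)\ge\frac{\alpha(1-w)}w+w+(1-w)\Big(1-\frac\alpha w\Big)=1.$$

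*Case 3: $\alpha_0\le\alpha_1$.* Here $w=b(\alpha_1)$. Take $v=u$. For $\alpha\ge\alpha_1$ we get $G(\alpha)\ge\alpha_1(1-\lambda w)+w=1$.

For the lower bounds, apply Lemma 4 to $\alpha^*$ and $w$. Condition (B) holds because $w\le\omega(\alpha^*)$. This settles job sets, and repeating the instance with period 1 settles periodic tasks. The lemma also gives (b) when $\lambda=0$.

Finally, let $\alpha_2\ge\alpha_0$. Then $\alpha^*\ge\alpha_0$ and $w=b(\alpha^*)\le w_0$. Hence

$$\alpha^*(1-\lambda w)=1-w\ge1-w_0=(1-\lambda)w_0^2\ge(1-\lambda)w^2.$$

So (A) holds, and the instance is again sporadic. ∎

We can now locate the function $f$. The first part of the next theorem adapts the two-task argument of [4].

**Theorem 3.** Fix uniform ratios $\alpha\in(0,1)$ and $\lambda\in[0,1)$. The optimal speedup factor for sporadic tasks is at least $f(\alpha,\lambda)$ with implicit deadlines. It is strictly greater than $f(\alpha,\lambda)$ with constrained deadlines.

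*Proof.* Put $b=b(\alpha)$, $c=1-\lambda b=(1-\lambda)/(1-\alpha\lambda)$, and $a=\alpha c=1-b$. By (1), $f-1$ is the positive root of

$$\sigma(\sigma+a)=(1-\lambda)ab.\tag{8}$$

*Implicit deadlines.* Take a HI task with period 1 and budgets $(a,c)$, and a LO task with period $1/n$ and budgets $(b/n,\lambda b/n)$. Both modes have utilization 1. Release both tasks periodically from time 0, on a processor of speed $1+\sigma$ with $0<\sigma<f-1$. Let $t$ be the largest multiple of $1/n$ strictly below $a/(\sigma+a)$.

In the run with LO budgets, a correct algorithm gives the HI job at most $(1+\sigma-b)t<a$ by time $t$. It therefore behaves identically on $[0,t]$ when that job needs $c$. The work by time 1 is then at least

$$bt+\lambda b(1-t)+c=1+(1-\lambda)bt.$$

As $n\to\infty$, this tends to $1+(1-\lambda)ab/(\sigma+a)$, which exceeds $1+\sigma$ by (8).

*Constrained deadlines.* Put $w_f=(f-1)/(1-\lambda)$. Equation (8) becomes $(1-\lambda)w_f^2=a(b-w_f)$. Thus $w_f<b$, and

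$$(1-\lambda)w_f^2<a=\alpha(1-\lambda b)\le\alpha(1-\lambda w_f).$$

Some $w>w_f$ therefore satisfies both $w\le b$ and (A), and Lemma 4 applies. ∎

## VI. Extension to the Elastic Mixed-Criticality Model

An elastic LO task has a single budget. At the switch its period and relative deadline become $T_i/\lambda_i$ and $D_i/\lambda_i$, where $\lambda_i\in[\lambda,1]$ and $0<\lambda<1$. It thus retains a fraction $\lambda_i$ of its utilization. For $D_i=T_i$ this is the model treated in [1]. HI ratios are unrestricted in this section.

Write $d'_j$ for the stretched deadline of a LO job, and put $d'_j=d_j$ for a HI job. A LO job with $d_j\le t^*$ must complete by $d_j$. Every other LO job must complete by $d'_j$, and its successor arrives at least $T_i/\lambda_i$ after its release. Mode-feasibility means that the sporadic task sets of the two modes are each feasible at unit speed.

We also consider *deadline-elastic job sets*. Their releases are unaffected by the switch, and relative deadlines of LO jobs grow by a factor of at most $1/\lambda$. Such a set is mode-feasible if it is feasible at unit speed both with $(C_j^{LO},d_j)$ and with $(C_j^{HI},d'_j)$.

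**Lemma 5.** In both settings, the optimal speedup factor is at least $\bar s=\min\{\phi,\lambda^{-1/2}\}$.

*Proof.* Put $w=1/\bar s$ and $h=\bar s-w$. Then $1-w<h\le1$. Take a LO task with budget and deadline $w$ and stretch $1/\lambda$. Take a HI task with budgets $(1-w,h)$ and deadline 1. Give both the period $1/\lambda$, and release one job of each at time 0.

With LO budgets, running the LO job first is feasible. In HI mode, running the HI job first is feasible, because $h\le1$ and $h+w=\bar s\le w/\lambda$. Proposition 1 gives mode-feasibility, even if the LO period is left unstretched.

At speed $s<\bar s$, in the run with LO budgets, the HI job receives at most $(s-1)w<1-w$ by time $w$. The LO job is therefore also completed by time $w$ when the HI job needs $h$. This requires $w+h=\bar s>s$ units of work by time 1. ∎

MIX does not apply directly to elastic tasks, because releases before the switch may be too frequent for a feasible $E^{HI}$. One simulation is enough instead.

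**Lemma 6.** Speed $\phi$ suffices for constrained-deadline elastic tasks and for deadline-elastic job sets.

*Proof.* Before the switch, give rate 1 to the job running in $E^{LO}$, if it is actually unfinished. Give all remaining capacity to the pending job with the earliest $d'_j$. After the switch, use EDF on the deadlines $d'_j$. In the analysis, $E^{LO}$ runs to completion on the jobs released before $t^*$.

Before the switch, no unfinished job lags behind $E^{LO}$. Hence LO jobs with $d_j\le t^*$ and HI jobs with $d_j<t^*$ complete on time. Suppose another job misses its deadline $d=d'_j\ge t^*$.

Call a job *urgent* if its stretched deadline is at most $d$. Let $t_0<d$ be the last instant by which all urgent jobs released strictly earlier have completed. An urgent job is pending throughout $[t_0,d)$, and every urgent job executed there is released at or after $t_0$. Put $\ell=d-t_0$ and $y=\max\{0,t^*-t_0\}$.

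First, we claim that $\phi y\le\ell$. Assume $y>0$ and consider $[t_0,t^*)$. A non-urgent job receives no more work there than $E^{LO}$ gives it there. An urgent job receives at most its LO budget, all of which $E^{LO}$ executes within $[t_0,d]$. Summing over all jobs proves the claim.

Next, split the jobs executed in $[t_0,d)$ into two groups.

- *Non-urgent jobs, and LO jobs with $d_j\le t^*$.* They execute only before $t^*$. In $[t_0,t^*)$ each receives at most what $E^{LO}$ gives it there; for an urgent one this holds because its original window lies in $[t_0,t^*]$. Their total work is at most $y$.
- *All other jobs.* With HI budgets and stretched deadlines they are feasible at unit speed. For tasks, this holds because they obey the HI-mode separations. Their windows lie in $[t_0,d]$ and one of them is unfinished, so their total work is less than $\ell$.

Therefore $\phi\ell<y+\ell\le(1/\phi+1)\ell=\phi\ell$, a contradiction. ∎

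**Lemma 7.** Speed $s=\lambda^{-1/2}$ suffices for deadline-elastic job sets.

*Proof.* In both modes, run EDF on the virtual deadlines

$$\pi_j=\min\{r_j+s(d_j-r_j),\ d'_j\}.$$

Then $d_j\le\pi_j\le d'_j$ and $d'_j-r_j\le s(\pi_j-r_j)$. Jobs with $r_j\ge t_0$ and $\pi_j\le t$ thus have $d'_j\le t_0+s(t-t_0)$. Their HI budgets total at most $s(t-t_0)$. Hence every job completes by $\pi_j\le d'_j$.

Suppose a LO job with $d_j\le t^*$ is unfinished at $d_j$. Let $[t_0,d_j)$ be the maximal interval in which the processor is continuously busy with jobs of virtual deadline at most $\pi_j$. Then $t_0\le r_j$. The original windows of these jobs lie in $[t_0,\pi_j]$, and none of them has exceeded its LO budget. Since $J_j$ is unfinished,

$$s(d_j-t_0)<\pi_j-t_0\le(r_j-t_0)+s(d_j-r_j)\le s(d_j-t_0),$$

a contradiction. ∎

**Theorem 4.** Let the stretch be at most $1/\lambda$, where $0<\lambda<1$, and let the HI ratios be unrestricted.

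(a) For constrained-deadline elastic sporadic tasks, the optimal speedup factor lies in $[\min\{\phi,\lambda^{-1/2}\},\ \phi]$. In particular, it equals $\phi$ for $\lambda\le\phi^{-2}$.

(b) For deadline-elastic job sets it equals $\min\{\phi,\lambda^{-1/2}\}$.

(c) Let $\theta=1.3247\ldots$ be the real root of $\theta^3=\theta+1$. For $\lambda<\theta^{-2}=0.5698\ldots$, both factors exceed the corresponding IMC factor $\rho$. For $\lambda>\theta^{-2}$, the factor in (b) is below $\rho$.

*Proof.* Parts (a) and (b) follow from Lemmas 5–7. With unrestricted HI ratios the IMC factor is $\rho$, by Theorem 2 and Case 2 of its proof. Moreover, $\rho<\phi$. For $s=\lambda^{-1/2}>1$, the difference $s-\rho$ has the sign of

$$s^2-s-(1-\lambda)=\frac{(s-1)(s^3-s-1)}{s^2}.$$

This proves (c). ∎

## VII. Numerical Evaluation

### A. Comparison with the Implicit-Deadline Function

For uniform ratios, Theorem 2 becomes

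$$F(\alpha,\lambda)=1+\frac{1-\lambda}{1-\alpha\lambda}\min\left\{1-\alpha,\ \frac{\lambda(1-\alpha)+\sqrt{\lambda^2(1-\alpha)^2+4\alpha(1-\lambda)(1-\alpha\lambda)}}2\right\}.$$

The table evaluates this formula, with $f$ in parentheses.

| $\lambda$ \ $\alpha$ | 0.01 | 0.1 | 0.3 | 0.5 | 0.7 |
|---|---|---|---|---|---|
| 0 | 1.100 (1.095) | 1.316 (1.254) | 1.548 (1.332) | 1.500 (1.309) | 1.300 (1.227) |
| 0.3 | 1.224 (1.066) | 1.309 (1.183) | 1.427 (1.256) | 1.412 (1.254) | 1.266 (1.201) |
| 0.5 | 1.254 (1.048) | 1.283 (1.134) | 1.337 (1.195) | 1.333 (1.206) | 1.231 (1.174) |
| 0.7 | 1.211 (1.029) | 1.217 (1.082) | 1.231 (1.126) | 1.231 (1.143) | 1.176 (1.133) |

### B. Impact of the Ratios

Three consequences follow from the formulas.

1. *When $4/3$ survives.* The maximum over $\alpha$ is $\rho$, also for constrained-deadline sporadic tasks. Since $\rho^2-\rho=1-\lambda$, it is at most $4/3$ exactly when $\lambda\ge5/9$.

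2. *Monotonicity in $\lambda$ fails.* We have $F(\alpha,0)=\min\{1+\sqrt\alpha,\,2-\alpha\}$, while $F(\alpha,\lambda)\to1+\lambda(1-\lambda)$ as $\alpha\to0$. Monotonicity fails for sporadic tasks as well. At $\alpha=0.01$ their optimal factor is exactly $1.1$ for $\lambda=0$, and it exceeds $1.164$ for $\lambda=0.5$ by Section III-D.

3. *Two known constants lie on one curve.* For unrestricted LO ratios ($\lambda=0$, $\mu=1$) and $\alpha_2\le\phi^{-2}$, the optimal factor is $1+1/(2-\alpha_2)$. This holds for job sets and for constrained-deadline sporadic tasks. It rises from the semi-clairvoyant value $3/2$ of [10], as $\alpha_2\to0$, to the non-clairvoyant value $\phi$ of [8].

## VIII. Conclusions

The speedup function of [1] cannot be lowered, and it does not extend to constrained deadlines. For job sets and periodic tasks with offsets, its optimal replacement is the function $F$ of Theorem 2. Four jobs force this speed, and mixing two EDF schedules attains it. Beyond implicit deadlines, reducing budgets and stretching deadlines have different costs.

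Two cases remain open. For sporadic IMC tasks with $\lambda>0$ and $\alpha_2<\alpha_0$, we have not shown that $F$ is tight. For elastic sporadic tasks with $\lambda>\phi^{-2}$, the bounds of Theorem 4(a) do not meet.

## References

[1] D. Liu, J. Spasic, G. Chen, N. Guan, S. Liu, T. Stefanov, and W. Yi, "EDF-VD scheduling of mixed-criticality systems with degraded quality guarantees," arXiv:1605.01302, 2016.

[2] A. Burns and S. Baruah, "Towards a more practical model for mixed criticality systems," WMC, 2013.

[3] H. Su and D. Zhu, "An elastic mixed-criticality task model and its scheduling algorithm," DATE, 2013.

[4] S. Baruah, V. Bonifaci, G. D'Angelo, H. Li, A. Marchetti-Spaccamela, S. van der Ster, and L. Stougie, "The preemptive uniprocessor scheduling of mixed-criticality implicit-deadline sporadic task systems," ECRTS, 2012.

[5] S. Baruah, A. Burns, and Z. Guo, "Scheduling mixed-criticality systems to guarantee some service under all non-erroneous behaviors," ECRTS, 2016.

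[6] D. Liu, N. Guan, J. Spasic, G. Chen, S. Liu, T. Stefanov, and W. Yi, "Scheduling analysis of imprecise mixed-criticality real-time tasks," *IEEE Trans. Computers*, 67(7), 2018.

[7] S. Baruah, H. Li, and L. Stougie, "Towards the design of certifiable mixed-criticality systems," RTAS, 2010.

[8] S. Baruah, V. Bonifaci, G. D'Angelo, H. Li, A. Marchetti-Spaccamela, N. Megow, and L. Stougie, "Scheduling real-time mixed-criticality jobs," *IEEE Trans. Computers*, 61(8), 2012.

[9] H. Li and S. Baruah, "An algorithm for scheduling certifiable mixed-criticality sporadic task systems," RTSS, 2010.

[10] K. Agrawal, S. Baruah, and A. Burns, "Semi-clairvoyance in mixed-criticality scheduling," RTSS, 2019.

[11] S. Baruah and P. Ekberg, "Graceful degradation in semi-clairvoyant scheduling," ECRTS, 2021.

[12] K. Agrawal, T. D. Thai, and J. Zhao, "Semi-clairvoyant scheduling for jobs with multiple criticalities," ECRTS, 2026.

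[13] S. Baruah and G. Fohler, "Certification-cognizant time-triggered scheduling of mixed-criticality systems," RTSS, 2011.

[14] J. Lee et al., "MC-Fluid: Fluid model-based mixed-criticality scheduling on multiprocessors," RTSS, 2014.

[15] M. Dertouzos, "Control robotics: The procedural control of physical processes," IFIP Congress, 1974.

[16] S. Baruah, A. Mok, and L. Rosier, "Preemptively scheduling hard-real-time sporadic tasks on one processor," RTSS, 1990.

## Appendix I

*Proof of Lemma 3.* The leading coefficient of $Q_\alpha$ is positive, and $Q_\alpha(0)=-\alpha(1-\mu)\le0$. If $Q_\alpha(0)=0$, then $\mu=1$ and the linear coefficient is negative. This gives the unique positive root and the stated signs.

Since $Q_\alpha(1)=(1-\lambda)(1-\alpha)$, we have $\omega(\alpha)\le1=\omega(1)$. Thus both $Q_\alpha$ and $Q_1$ are nonpositive at $\omega(\alpha)$. Because $Q_\alpha(w)$ is affine in $\alpha$, the same is true of $Q_{\alpha'}$ for every $\alpha'\in[\alpha,1]$. Hence $\omega(\alpha')\ge\omega(\alpha)$.

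The derivative of $b$ is $-(1-\lambda)/(1-\alpha\lambda)^2<0$, and $b(\alpha_0)=\rho/(1+\rho-\lambda)=w_0$. Together with (5), this gives

$$\alpha_0(1-\lambda w_0)=1-w_0=(1-\lambda)w_0^2.$$

Also $\alpha_0=(1-\alpha_0)w_0$. The first form of (4) therefore vanishes at $(\alpha_0,w_0)$. ∎

*Derivation of (1).* Put $P=2-\alpha-\alpha\lambda$, $R=\sqrt{4\alpha-3\alpha^2}$, and $N=(1-\alpha)(1-\alpha+\alpha\lambda-\alpha\lambda^2)$. Expanding gives $P^2-(1-\lambda)^2R^2=4N$. The function in Theorem 4 of [1] is

$$\frac{2N}{(1-\alpha\lambda)\big(P-(1-\lambda)R\big)}=\frac{P+(1-\lambda)R}{2(1-\alpha\lambda)},$$

which equals (1).
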